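# Weight Decay Makes Deep Networks Perform Sufficient Dimension Reduction on Balls and on No Other Convex Body

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a ReLU network, fitted by least squares with vanishing weight decay and no rank constraint, performs sufficient dimension reduction (SDR), in the sense that its first-layer weights concentrate on the central mean subspace. For three or more hidden layers and covariates with compact convex support in $\mathbb R^p$, $p\ge3$, this happens for every regression function of finite representation cost if and only if the support is a Euclidean ball. The covariate density plays no role. On the cube, the failure can be nearly total already with two hidden layers: the fitted function is consistent, while its first layer is nearly of rank one and nearly orthogonal to the central mean subspace. In high dimension this occurs even for single-index models, which networks with one hidden layer provably recover. In all these cases, the gradient outer product of the fitted network identifies the correct subspace.

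## Introduction

The first layer of a trained neural network is often read as a summary of which input directions matter. A network with $L$ hidden layers has the form
$$
f=\phi_{L+1}\circ\sigma\circ\phi_L\circ\cdots\circ\sigma\circ\phi_1,\qquad \phi_l(z)=W_l^\top z+c_l,
$$
where $\sigma(t)=\max(t,0)$ acts coordinatewise. The directions in question are the leading eigenvectors of $W_1W_1^\top$.

Sufficient dimension reduction (Li 1991; Cook and Li 2002) gives this reading a precise target. In the model
$$
y=m_0(x)+\epsilon,\qquad m_0(x)=f_0(B_0^\top x),\qquad \mathbb E(\epsilon\mid x)=0, \tag{1}
$$
with $B_0\in\mathbb R^{p\times d}$ and $d$ minimal, the column space of $B_0$ is the central mean subspace. Xu and Yu (2025) proved that a least squares network estimates this subspace consistently when its first layer is constrained to have the true rank $d$. They also observed, for a single-index model on the cube, that the leading eigenvector of $W_1W_1^\top$ found the index at every permitted rank, including full rank. This raises the question of whether an ordinary network, regularized only by weight decay, performs SDR by itself.

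The closest positive results use special designs. Mousavi-Hosseini et al. (2023) treated one hidden layer, trained by stochastic gradient descent with weight decay on Gaussian inputs. Chen et al. (2023) treated a kernel model in which the relevant and irrelevant components of $x$ are independent. Parkinson, Ongie, and Willett (2023) showed that extra linear layers favor functions with few indices.

On the negative side, the last paper and Ardeshir, Hsu, and Sanford (2023) gave finite single-index data sets whose minimum-norm interpolants are not single-index functions. There the data do not determine the function. In our setting the fitted function converges to $m_0$ on the whole support, and the question is whether the weights follow.

We show that the answer is governed by the shape of the support. Among convex bodies of dimension at least three, balls are the only ones on which deep networks always perform SDR. The positive half is an elementary projection argument. The main contribution is the converse.

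The mechanism is as follows. Suppose that $m_0$ agrees on two small regions with affine functions having the same gradient and different intercepts. A network can change the intercept by placing a ramp between the regions, and later layers can hide the ramp from the output. The cost of the ramp is inversely proportional to the distance between the regions. If they are farther apart than their projections on the central mean subspace, the cheapest ramp uses an irrelevant direction. This gain is tiny for a body close to a ball, so the proof needs a lower bound on the norm of a deep network that is exact to first order (Lemma 2).

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, and $|W|$ the entrywise absolute value. The standard basis is $\mathbf e_1,\dots,\mathbf e_p$. We take $B_0^\top B_0=I_d$, and write $\Pi_{B_0}$ for the central mean subspace and $\pi_0=B_0B_0^\top$ for the projection onto it.

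## Theoretical Justifications

### Population-Level Unbiasedness and Bias

The depth $L$ is fixed, the widths are arbitrary, and biases are not penalized. A network means a function together with its parameters. Put
$$
P(f)=\prod_{l=1}^{L+1}\|W_l\|_F,\qquad G(f)=\frac{W_1W_1^\top}{\|W_1\|_F^2}.
$$
Thus $\operatorname{tr}\{\pi_0G(f)\}$ is the share of the first layer lying in the central mean subspace.

Rescaling layers changes neither the function nor $G(f)$. The minimum of $\sum_l\|W_l\|_F^2$ over such rescalings is $(L+1)P(f)^{2/(L+1)}$ (Neyshabur, Tomioka, and Srebro 2015). We therefore define the cost of a function $m$ on a set $\Omega$ by
$$
R(m)=\inf\Big\{\liminf_k P(f_k): f_k\to m\text{ pointwise on }\Omega\Big\}.
$$
A *minimizing sequence* for $m$ is a sequence of networks with $f_k\to m$ pointwise on $\Omega$ and $P(f_k)\to R(m)$. Theorem 5 shows that fitted networks form such sequences.

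**Assumption 1 (Support).** The support $\Omega$ of $x$ is either $\mathbb R^p$ or a compact convex set with nonempty interior, and $x$ has a density that is positive on $\Omega$.

**Assumption 2 (Finite cost).** $R(m_0)<\infty$, $d\ge1$, and $m_0$ is not constant along any nonzero direction of $\Pi_{B_0}$.

The cost is finite if $f_0$ is a network with at most $L$ hidden layers. For compact $\Omega$, it is also finite whenever $f_0\in C^{d+3}(\mathbb R^d)$, by Fourier representation (Klusowski and Barron 2018).

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(i) Let $\Omega$ be a Euclidean ball or $\mathbb R^p$, let $L\ge1$, and let $m_0$ satisfy Assumption 2. Along every minimizing sequence,*
$$
\operatorname{tr}\{\pi_0G(f_k)\}\to1,
$$
*and the $d$-th largest eigenvalue of $G(f_k)$ has a positive lower limit. Hence the remaining eigenvalues vanish, and the projection on the $d$ leading eigenvectors converges to $\pi_0$.*

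*(ii) Let $p\ge3$ and $L\ge3$, and let $\Omega$ be compact and not a ball. There are $c>0$ and a piecewise linear $m_0$ satisfying Assumption 2 with $d=2$ such that, along every minimizing sequence,*
$$
\limsup_k\operatorname{tr}\{\pi_0G(f_k)\}\le1-c. \tag{2}
$$

Part (i) needs no linearity or independence condition, and the network is not told $d$. Part (ii) includes the uniform distribution on any nonspherical ellipsoid, for which the classical linearity condition holds.

The restriction $p\ge3$ is necessary. A planar body of constant width contains a translate of each of its orthogonal projections, and the proof of (i) uses nothing else.

The constant $c$ may be small. On the cube, however, almost all of the first layer can point the wrong way.

**Theorem 2.** *Let $\Omega=[0,1]^p$, $L\ge2$ and $\eta\in(0,1)$. Suppose either that $d=2$ and $p\ge3$, or that $d=1$ and $p$ exceeds a constant depending only on $\eta$. There are a piecewise linear $m_0$ satisfying Assumption 2 and a unit vector $e$ with $\|\pi_0e\|^2\le\eta$ such that, along every minimizing sequence,*
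$$
\liminf_k e^\top G(f_k)e\ge1-\eta,\qquad \limsup_k\operatorname{tr}\{\pi_0G(f_k)\}\le4\eta .
$$

A large spectral gap in the first layer therefore does not certify that the leading direction is relevant. For single-index models, this failure is caused by depth.

**Theorem 3.** *Let $L=1$.*

*(i) Under Assumptions 1 and 2 with $d=1$, every minimizing sequence satisfies $G(f_k)\to\pi_0$.*

*(ii) For $\Omega=[0,1]^p$ and all large $p$, there is a quadratic multi-index $m_0$ satisfying Assumption 2 for which (2) holds.*

The fitted function carries the correct subspace whatever its weights do.

**Theorem 4.** *Under Assumptions 1 and 2, every minimizing sequence satisfies*
$$
\mathbb E\{\nabla f_k(x)\nabla f_k(x)^\top\}\to\mathbb E\{\nabla m_0(x)\nabla m_0(x)^\top\},
$$
*and the limit has column space $\Pi_{B_0}$.*

### Sample Estimation Consistency and Inconsistency

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(x,y)$. Let $\hat f_n$ be any network that comes within $o_P(\lambda_n)$ of the infimum of
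$$
\frac1n\sum_{i=1}^n\{Y_i-f(X_i)\}^2+\lambda_n\sum_{l=1}^{L+1}\|W_l\|_F^2 .
$$

**Assumption 3.** $\operatorname{Var}(\epsilon\mid x)$ is bounded, and $\mathbb E\exp(t\|x\|)<\infty$ for some $t>0$.

**Theorem 5.** *Suppose that Assumptions 1–3 hold, that $\lambda_n\to0$, and that $n\lambda_n^{L+3}/\log^2n\to\infty$. Then every subsequence of $(\hat f_n)$ has a further subsequence that is almost surely a minimizing sequence for $m_0$. Consequently, all limits and asymptotic bounds in Theorems 1–4 hold in probability for $\hat f_n$.*

## Proofs

We use four elementary facts.

- **(F1)** $|f(x+v)-f(x)|\le P(f)\{v^\top G(f)v\}^{1/2}$. In particular, $f$ is $P(f)$-Lipschitz. When $P$ is bounded, pointwise convergence is therefore locally uniform, and a diagonal argument shows that $R$ is lower semicontinuous.
- **(F2)** For symmetric $A$, the network $x\mapsto f(Ax+z)$ has product of norms $P(f)[\operatorname{tr}\{A^2G(f)\}]^{1/2}$.
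- **(F3)** The neurons of $\sum_ja_j\sigma(w_j^\top x+c_j)$ can be rescaled so that $P=\sum_j|a_j|\|w_j\|$. On a compact set, an affine term needs only one neuron, which is always active.
- **(F4)** A nonnegative network can be deepened without changing $P$, by composing it with $\sigma$.

### Proof of Theorem 1

*Proof of part (i).* Let $z$ be the center of $\Omega$, or $z=0$ if $\Omega=\mathbb R^p$. The map $x\mapsto z+\pi_0(x-z)$ sends $\Omega$ into itself and preserves $m_0$. Composing $f_k$ with this map and using (F2) gives
$$
R(m_0)\le R(m_0)\liminf_k[\operatorname{tr}\{\pi_0G(f_k)\}]^{1/2}.
$$
Since $m_0$ is not constant, $R(m_0)>0$, and the trace tends to one.

Suppose a limit point $G$ of $G(f_k)$ had $v^\top Gv=0$ for some nonzero $v\in\Pi_{B_0}$. By (F1), $m_0$ would be constant along $v$, contrary to Assumption 2. Every limit point thus has column space exactly $\Pi_{B_0}$, which gives the remaining claims. ∎

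Part (ii) requires four lemmas. For a continuous piecewise linear function $h$ on $[0,\ell]$, let $T(h)$ be the total variation of $h'$ on $(0,\ell)$, and put
$$
V(h)=|h'(0+)|+T(h)+|h'(\ell-)| .
$$
Both are seminorms, and both are lower semicontinuous under uniform convergence. Segments in $\mathbb R^p$ are parametrized by arc length.

The connection between $T$ and weight decay for one hidden layer is due to Savarese et al. (2019). Estimates like the first one below appear in Savaré (1996).

**Lemma 1.** *We have $V(\sigma\circ h)\le V(h)$. The restriction of a network $f$ to any segment satisfies $V(f)\le2P(f)$.*

*Proof.* $V(h)$ is the total variation of $h'$ extended by zero outside $[0,\ell]$. Applying $\sigma$ replaces $h'$ by zero on each maximal interval where $h<0$. If such an interval contains $0$ or $\ell$, it adjoins the zero extension. Otherwise $h$ vanishes at both of its ends, so $h'$ takes both signs on it. In either case the replacement does not increase the variation.

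The vector of values of $V$ on the first-layer pre-activations has norm at most $2\|W_1\|_F$. Each later layer multiplies this bound by at most $\||W_l|\|_{\rm op}\le\|W_l\|_F$. ∎

Call a point *regular* for a network if, on some neighborhood, each pre-activation is affine and is either nonnegative throughout or negative throughout. The neuron is called active in the first case and inactive in the second. Almost every point is regular.

**Lemma 2.** *Let $x\ne x'$ be regular points of a network $f$, and let $b$ be a unit vector with $\partial_bf(x),\partial_bf(x')\ge M>0$. Put*
$$
e=\frac{x'-x}{\|x'-x\|},\qquad \beta=|b^\top e|,\qquad \Delta=1-\frac{M^2}{P(f)^2},
$$
*and let $\alpha\in(0,1)$ solve $\alpha^2+\alpha\beta=3/4$. Then, on the segment $[x,x']$,*
$$
M+\alpha T(f)\le P(f)\big\{1+2L\Delta(\beta+\sqrt\Delta)\big\}.
$$

*Proof.* By homogeneity we may assume $\|W_l\|_F=1$ for all $l$, so that $\Delta=1-M^2$.

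*Step 1: inactive neurons have small weights.* Deleting the neurons of hidden layer $l$ that are inactive at $x$ does not change $\nabla f(x)$. What remains of $W_l$, and what remains of $W_{l+1}$, therefore each have Frobenius norm at least $M$. So the incoming weights of the deleted neurons have total norm at most $\sqrt\Delta$, and so do their outgoing weights. The same holds at $x'$.

Also $\|W_1^\top b\|\ge M$. Hence $\|(I-bb^\top)W_1\|_F\le\sqrt\Delta$, and
$$
\|W_1^\top e\|\le\beta+\sqrt\Delta. \tag{3}
$$

*Step 2: later layers create little variation.* Let $\tau_l$ list the values of $T$ on the outputs of hidden layer $l$. Let $k_l$ list the absolute slopes along $e$, at $x$, of the pre-activations in that layer, with the entries of active neurons set to zero. Define $k_l'$ likewise at $x'$. An active neuron keeps its end slope, and an inactive one has end slope zero. Lemma 1 therefore gives, entrywise,
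$$
\tau_l\le|W_l|^\top\tau_{l-1}+k_l+k_l',\qquad 2\le l\le L .
$$
By (3), the vector of slopes along $e$ in any layer has norm at most $\beta+\sqrt\Delta$. Step 1 then yields $\|k_l\|\le\sqrt\Delta(\beta+\sqrt\Delta)$. Since $k_l$ is supported on inactive neurons, it also yields
$$
\big\||W_{l+1}|^\top k_l\big\|\le\Delta(\beta+\sqrt\Delta).
$$
The same bounds hold for $k_l'$. Let $\rho=|W_2|\cdots|W_{L+1}|$, a nonnegative vector with $\|\rho\|\le1$. Unrolling the recursion gives
$$
T(f)\le\rho^\top\tau_1+2L\Delta(\beta+\sqrt\Delta). \tag{4}
$$

*Step 3: the first layer.* Let $w_j$ be the columns of $W_1$, and let $n_j\in\{0,1,2\}$ count the endpoints at which neuron $j$ is active. Averaging the chain rule over the two endpoints gives
$$
M\le\sum_j\rho_j\,\frac{n_j}{2}\,|w_j^\top b| .
$$
Moreover, $\tau_{1,j}=|w_j^\top e|$ if $n_j=1$, and $\tau_{1,j}=0$ otherwise. The choice of $\alpha$ ensures $\|b/2\pm\alpha e\|\le1$. In every case, therefore,
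$$
\tfrac{n_j}2|w_j^\top b|+\alpha\tau_{1,j}\le\|w_j\| .
$$
Thus $M+\alpha\rho^\top\tau_1\le\sum_j\rho_j\|w_j\|\le1$. Together with (4), this proves the lemma. ∎

**Lemma 3.** *Let $p\ge3$, and let $\Omega$ be a convex body that is not a ball. There are linearly independent unit vectors $u,u'$ such that $u^\top x$ and $u'^\top x$ have unique maximizers $a_*,a_*'$ on $\Omega$, and $a_*'-a_*\notin\operatorname{span}(u,u')$.*

*Proof.* The support function $H(u)=\max_{x\in\Omega}u^\top x$ is differentiable at almost every unit $u$, and there $\nabla H(u)$ is the unique maximizer. If the conclusion fails, any two nonparallel lines of the form $\nabla H(u)+\mathbb Ru$ meet.

Take three such lines with linearly independent directions. They meet pairwise and are not coplanar, so they share a point $z$. A further line that meets all three and misses $z$ lies in the plane of two of them. This is possible only for a null set of directions.

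Hence $\nabla H(u)-z$ is parallel to $u$ almost everywhere. The Lipschitz function $H(u)-z^\top u$ has zero tangential gradient almost everywhere on the sphere, so it is constant. Then $\Omega$ is a ball. ∎

Call a network *aligned* if $\pi_0W_1=W_1$.

**Lemma 4.** *Let $\Omega$ be compact and $0<R(m_0)<\infty$. If $m_0$ has no minimizing sequence of aligned networks, then there is $c>0$ such that (2) holds along every minimizing sequence.*

*Proof.* Otherwise a diagonal argument gives a minimizing sequence with $\operatorname{tr}\{\pi_0G(f_k)\}\to1$. By (F1), $f_k(\pi_0x)-f_k(x)\to0$ on $\Omega$. By (F2), the aligned networks $f_k(\pi_0x)$ form a minimizing sequence. ∎

*Proof of part (ii).* Take $u,u',a_*,a_*'$ from Lemma 3. Let $\pi$ be the projection on $E=\operatorname{span}(u,u')$, and put
$$
\ell=\|a_*'-a_*\|,\qquad \ell_0=\|\pi(a_*'-a_*)\| .
$$
Then $0<\ell_0<\ell$, where positivity follows from $u^\top(a_*-a_*')>0$. Let $\gamma>0$ be small. Constants in $O(\cdot)$ depend only on $\ell,\ell_0$ and $L$.

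*The regression function.* Since the maximizers are unique, for small $\kappa>0$ the caps
$$
C=\{x\in\Omega:u^\top(x-a_*)>-\kappa\},\qquad C'=\{x\in\Omega:u'^\top(x-a_*')>-\kappa\}
$$
are disjoint and have diameter at most $\gamma^2$. Choose $a\in C$ and $a'\in C'$ in the interior of $\Omega$, and let $v=a'-a$. Because $\dim E=2$, there is a unit vector $b\in E$ with $b^\top v=\gamma$. For $\delta>0$, define
$$
r_1(x)=\delta\sigma\{u^\top(x-a_*)+\kappa\},\qquad r_2(x)=\delta\sigma\{u'^\top(x-a_*')+\kappa\},
$$
$$
m_0(x)=\min[\sigma\{b^\top(x-a)\},r_1(x)]+\min[\sigma\{b^\top(x-a')\},r_2(x)] .
$$
This is a function of $\pi x$. For small $\delta$, its gradient takes each of the values $\delta u$ and $\delta u'$ on an open subset of $\Omega$. Its central mean subspace is therefore $E$.

*An upper bound on the cost.* Let $\bar b$ be the normalized projection of $b$ on $v^\perp$, so $\bar b=b+O(\gamma)$. Set
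$$
w=\frac{\gamma+2\gamma^2}{\|v\|}\Big(\frac v{\|v\|}-\frac{\bar b}{\sqrt3}\Big),
$$
$$
z(x)=(b+w)^\top(x-a)-\sigma\{w^\top(x-a)-\gamma^2\}+\sigma\{w^\top(a'-x)-\gamma^2\}-\gamma-\gamma^2 .
$$
We have $w^\top v=\gamma+2\gamma^2$ and $\|w\|<1$. On $C$ only the second ReLU is active, and $z=b^\top(x-a)$. On $C'$ only the first is active, and $z=b^\top(x-a')$.

The function $r=r_1+r_2$ is nonnegative and vanishes on $\Omega$ outside the caps. Hence, on all of $\Omega$,
$$
m_0=\min\{\sigma(z),r\}=\sigma\{r-\sigma(r-z)\}. \tag{5}
$$

Formula (5) is a network with three hidden layers.

1. The first has three neurons for $z$, scaled as in (F3), and two neurons computing $\delta^{-2/3}r_1$ and $\delta^{-2/3}r_2$.
2. The second computes $\sigma(r-z)$ and $\delta^{-1/3}r$.
3. The third computes (5).

All weights used to carry $r$ tend to zero with $\delta$, so $P\to\|b+w\|+2\|w\|$ as $\delta\to0$. Furthermore,
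$$
\|w\|=\frac{2\gamma}{\sqrt3\,\ell}+O(\gamma^2),\qquad b^\top w=-\frac{\gamma}{\sqrt3\,\ell}+O(\gamma^2).
$$
Fix $\delta$ small enough, depending on $\gamma$ and the caps. Using (F4), we obtain
$$
R(m_0)\le1+\frac{\sqrt3\,\gamma}{\ell}+O(\gamma^2). \tag{6}
$$

*Aligned networks cost more.* Suppose that $(f_k)$ is an aligned minimizing sequence. For small $t>0$, the function $m_0$ is affine with gradient $b$ near each of the interior points $a+tb$ and $a'+tb$. It takes the value $t$ at both.

By uniform convergence and the divergence theorem, the averages of $\partial_bf_k$ over balls shrinking slowly enough to these points tend to one. There are therefore regular points $x_k\to a+tb$ and $x_k'\to a'+tb$ at which $\partial_bf_k\ge M_k$, with $M_k\to1$.

Since $f_k$ is aligned, $\pi x_k$ and $\pi x_k'$ are also regular and have the same gradients. Apply Lemma 2 to the segment between these projected points. Its length tends to $\|\pi v\|=\ell_0+O(\gamma^2)$.

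The limiting function on this segment has slope $\gamma/\|\pi v\|$ near both ends and total increment zero. Its slope must fall below zero in between, so
$$
\liminf_kT(f_k)\ge2\gamma/\|\pi v\| .
$$
In the limit, $\beta=O(\gamma)$ and $\alpha=\sqrt3/2+O(\gamma)$. By (6), also $\Delta=O(\gamma)$. Lemma 2 gives
$$
R(m_0)\ge1+\frac{\sqrt3\,\gamma}{\ell_0}-O(\gamma^{3/2}).
$$
Since $\ell_0<\ell$, this contradicts (6) for small $\gamma$. Lemma 4 completes the proof. ∎

### Proof of Theorem 2

We first construct a function whose cost is comparable to its variation along a single line. We then contract the cube toward that line.

*Step 1: an identity.* For $r\in[0,1]$, let $\chi_r(t)=\sigma(t)-\sigma(t-r)$, and define
$$
F(t,r)=\sum_{j\in\mathbb Z}\{\chi_r(t-20j)-\chi_r(t-20j-1)\}\ge0 .
$$
The $j$-th term is supported in $[20j,20j+2]$.

Let $s$ and $q$ be continuous and $20$-periodic, specified as follows:

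- $s(t)=t$ on $[-5,5]$, and $s(t)=10-t$ on $[5,15]$;
- $q=1$ on $[-4,4]$, $q=0$ on $[6,14]$, and $q$ is affine on $[4,6]$ and on $[14,16]$.

If $|\xi|\le1$ or $r=0$, then
$$
F(t+\xi,r)=\chi_r\{s(t)+\xi\}-\chi_r\{s(t)-q(t)+\xi\}. \tag{7}
$$
This is immediate if $r=0$ or $t\in[-4,4]$. For $t\in[4,16]$, the left side is zero. The two terms on the right both equal $r$ on $[4,6]$, coincide on $[6,14]$, and both vanish on $[14,16]$. Periodicity gives (7) for all $t$.

*Step 2: an initial function.* Let $S=\{te:0\le t\le\ell\}$ and $\Lambda=20K/\ell$, and put
$$
m(x)=F\{\Lambda e^\top x+\xi(x),\,r(x)\},
$$
with the following choices.

| | $e$ | $\ell$ | $K$ | $\xi(x)$ | $r(x)$ |
|---|---|---|---|---|---|
| $d=1$ | $p^{-1/2}(1,\dots,1)^\top$ | $\sqrt p$ | $\lceil p^{1/4}\rceil$ | $x_1-x_2$ | $1$ |
| $d=2$ | $\mathbf e_1$ | $1$ | a large integer | $K^2(x_2-x_3)$ | $\sigma\{1-K^2(x_2+x_3)\}$ |

On the cube, $|\xi|\le1$ wherever $r>0$. Hence (7) represents $m$ with two hidden layers, the second having four neurons.

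In the sense of (F3), the functions $s(\Lambda e^\top x)$ and $q(\Lambda e^\top x)$ have cost $O(K\Lambda)$, since each has $O(K)$ changes of slope of size $O(\Lambda)$. In both rows of the table, $\xi$ and $r$ also have cost $O(K\Lambda)$.

Scale each first-layer neuron so that its incoming norm equals its largest absolute outgoing weight. Then $\|W_1\|_F^2$ and $\|W_2\|_F^2$ are $O(K\Lambda)$, and $\|W_3\|_F=2$. By (F4),
$$
R(m)\le C_0K\Lambda \tag{8}
$$
for an absolute constant $C_0$.

*Step 3: contraction.* Let $A=(I+ee^\top)/2$. The orthogonal projection of the cube on $\mathbb Re$ is $S$, which lies in the cube. So $A$ maps the cube into itself and fixes $S$ pointwise. Put $m^{(i)}(x)=m(A^ix)$. By (F2), $R(m^{(i)})$ is nonincreasing in $i$.

On $S$, every $m^{(i)}$ consists of $K$ triangular bumps with slopes $\pm\Lambda$, so $V(m^{(i)})=4K\Lambda$. Lemma 1 and lower semicontinuity give
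$$
R(m^{(i)})\ge2K\Lambda\qquad\text{for all }i. \tag{9}
$$

Suppose that some minimizing sequence for $m^{(i)}$ has $\liminf_ke^\top G(f_k)e<1-\eta$. Compose it with $A$. Since $\operatorname{tr}(A^2G)=(1+3e^\top Ge)/4$, fact (F2) gives
$$
R(m^{(i+1)})\le(1-3\eta/4)^{1/2}R(m^{(i)}).
$$
Choose $N$, depending only on $\eta$, with $C_0(1-3\eta/4)^{N/2}<2$. By (8) and (9), the supposition fails for some $i<N$. Take $m_0=m^{(i)}$ for this $i$. Every minimizing sequence for $m_0$ then satisfies $\liminf_ke^\top G(f_k)e\ge1-\eta$.

*Step 4: the subspace.* For $d=1$, the central mean subspace of $m_0$ is spanned by
$$
\Lambda e+2^{-i}(\mathbf e_1-\mathbf e_2),\qquad \Lambda=O(p^{-1/4}).
$$
For $d=2$, it is spanned by the orthogonal vectors
$$
\mathbf e_2+\mathbf e_3\qquad\text{and}\qquad 20\,\mathbf e_1+2^{-i}K(\mathbf e_2-\mathbf e_3).
$$
Each listed direction occurs as a gradient direction on an open subset of the cube near $S$. Since $i<N$, we have $\|\pi_0e\|^2\le\eta$ for large $p$ in the first case, and for large $K$ in the second. Finally,
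$$
\{\operatorname{tr}(\pi_0G)\}^{1/2}\le\|\pi_0e\|+(1-e^\top Ge)^{1/2}
$$
gives the bound $4\eta$. ∎

### Proof of Theorem 3

*Proof of part (i).* Write $b=B_0$. Let $J$ be a nondegenerate compact interval in the interior of $b^\top\Omega$. By convexity, there is an affine map $t\mapsto x(t)$ from $J$ into the interior of $\Omega$ with $b^\top x(t)=t$. For small $s>0$, the points $x(t)+sb$ also lie in $\Omega$.

Write $f_k=\sum_ja_j\sigma(w_j^\top x+c_j)+c$. Then
$$
\frac{f_k\{x(t)+sb\}-f_k\{x(t)\}}s=\sum_ja_j(w_j^\top b)\,q_j(t), \tag{10}
$$
where
$$
q_j(t)=\frac1s\int_0^s\mathbf 1\big[w_j^\top\{x(t)+s'b\}+c_j>0\big]\,ds' .
$$
Each $q_j$ is monotone with values in $[0,1]$. Up to a constant, its primitive on $J$ is therefore a uniform limit of convex combinations of functions $\sigma(t-c')$, or of functions $-\sigma(c'-t)$.

By (F3), the primitive of (10) has one-dimensional cost at most
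$$
\sum_j|a_j||w_j^\top b|\le P(f_k)\{b^\top G(f_k)b\}^{1/2}.
$$
With a suitable additive constant, this primitive converges to $s^{-1}\int_t^{t+s}f_0$.

Now let $s\to0$, and let $J$ exhaust the interior of $b^\top\Omega$. A diagonal sequence of one-dimensional networks converges to $f_0$ there, and at the endpoints by (F1). Composing with $b^\top x$ gives
$$
R(m_0)\le R(m_0)\liminf_k\{b^\top G(f_k)b\}^{1/2}.
$$
Hence $G(f_k)\to bb^\top$. ∎

*Proof of part (ii).* Translate the cube to $[-1/2,1/2]^p$. Random signs and Hoeffding's inequality give a $k\times p$ matrix $Q$, with $k=O(\log p)$, whose columns are unit vectors with pairwise inner products at most $1/4$ in absolute value. Let $\Pi_{B_0}=\ker Q$, so $d\ge p-k$, and let $m_0(x)=\|\pi_0x\|^2/2$.

For $u\in\ker Q$, we have $0=\|Qu\|^2\ge\|u\|^2-\|u\|_1^2/4$. The cube has support function $\|u\|_1/2$, so $\pi_0\Omega$ contains the unit ball of $\Pi_{B_0}$.

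For $|t|\le c$,
$$
t^2/2=\int_0^c\{\sigma(t-s)+\sigma(-t-s)\}\,ds,
$$
which has cost at most $2c$. Let $(n_j)$ be an orthonormal basis of $\Pi_{B_0}^\perp$. Writing $2m_0=\sum_ix_i^2-\sum_j(n_j^\top x)^2$ gives
$$
R(m_0)\le p+k\sqrt p .
$$

Suppose there were an aligned minimizing sequence. Average each network over the sphere of radius $s\le1$ in $\Pi_{B_0}$, and subtract its value at zero. A neuron with a unit weight vector and bias $c$ becomes $\mathbb E\sigma(s\omega-|c|)$, where $\omega$ is one coordinate of a uniform unit vector in $\mathbb R^d$. By weak compactness, there is a signed measure $\nu$ on $[0,1]$, of total variation at most $R(m_0)$, such that
$$
s^2/2=\int\mathbb E\sigma(s\omega-t)\,d\nu(t),\qquad 0<s<1 .
$$
One solution is $d\nu=2d\,dt$, because $\mathbb E\sigma(\omega)^2=1/(2d)$. Differentiating twice gives
$$
s^d=c_d\int t^2(s^2-t^2)_+^{(d-3)/2}\,d\nu(t)
$$
for a constant $c_d>0$. In the variable $s^2$, this is a Riemann–Liouville integral, which is injective. So $\nu$ is determined on $(0,1)$, and
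$$
R(m_0)\ge2d\ge2(p-k).
$$
This exceeds $p+k\sqrt p$ for large $p$. Lemma 4 completes the proof. ∎

### Proof of Theorem 4

Restrict $h=f_k-f_j$ to a segment in $\Omega$. Integration by parts and Lemma 1 give
$$
\int(h')^2\le V(h)\sup|h|\le2\{P(f_k)+P(f_j)\}\sup|h| .
$$
Integrating over segments parallel to the coordinate axes shows that $\nabla f_k$ is Cauchy in $L^2$ on each box inside $\Omega$. Its limit is $\nabla m_0$. The gradients are uniformly bounded and $x$ has a density, so the outer products converge in expectation.

A vector $v$ lies in the kernel of the limit exactly when $\partial_vm_0=0$ almost everywhere on $\Omega$. By convexity and Assumption 2, this is equivalent to $v\perp\Pi_{B_0}$. ∎

### Proof of Theorem 5

Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm, and put $D_n=\max_i\|X_i\|=O_P(\log n)$. We bound the noise by the usual layer-by-layer argument (Bartlett and Mendelson 2002).

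Let $\mathcal F_l$ consist of the functions $f-f(0)$, where $f$ has $l$ hidden layers and $P(f)\le1$. By the Cauchy–Schwarz inequality, $\mathcal F_l$ lies in the absolutely convex hull of the functions $\sigma(g+c)-\sigma(c)$ with $g\in\mathcal F_{l-1}$. On the sample, $|g|\le D_n$, so we may restrict to $|c|\le D_n$.

For independent random signs $s_i$, define
$$
\mathcal R_l=\mathbb E_s\sup_{g\in\mathcal F_l}\Big|\frac1n\sum_is_i|\epsilon_i|g(X_i)\Big|,\qquad \kappa_n=\frac{D_n\|\epsilon\|_n}{\sqrt n}.
$$
Then $\mathcal R_0\le\kappa_n$. Homogeneity of $\sigma$ and the Rademacher contraction inequality give $\mathcal R_l\le2\mathcal R_{l-1}+3\kappa_n$.

Symmetrize conditionally on the covariates. To handle the constant term, use
$$
|f(0)|\le\|f-m_0\|_n+\|m_0\|_n+D_nP(f),
$$
together with the fact that $\langle\epsilon,1\rangle_n$ and $\langle\epsilon,m_0\rangle_n$ are $O_P(n^{-1/2})$. We obtain, simultaneously for all networks,
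$$
|\langle\epsilon,f-m_0\rangle_n|\le\zeta_n\{1+P(f)+\|f-m_0\|_n\},\qquad \zeta_n=O_P(n^{-1/2}\log n). \tag{11}
$$

Comparing $\hat f_n$ with the zero network gives $\|\hat f_n-m_0\|_n=O_P(1)$ and $P(\hat f_n)=O_P(\lambda_n^{-(L+1)/2})$. By the condition on $\lambda_n$, the right side of (11) is then $o_P(\lambda_n)$ at $\hat f_n$.

Next compare $\hat f_n$ with a minimizing sequence for $m_0$ whose layers are rescaled to have equal norms. With $\theta=2/(L+1)$, this gives
$$
\|\hat f_n-m_0\|_n^2+(L+1)\lambda_nP(\hat f_n)^\theta\le(L+1)\lambda_nR(m_0)^\theta+o_P(\lambda_n).
$$
Thus $\|\hat f_n-m_0\|_n$ and $\{P(\hat f_n)-R(m_0)\}_+$ tend to zero in probability. Every subsequence has a further one along which both tend to zero almost surely.

Almost surely, every neighborhood of a point of $\Omega$ contains a fraction of the sample that stays bounded away from zero. Together with (F1), this gives $\hat f_n\to m_0$ pointwise on $\Omega$ along that subsequence. The definition of $R$ then forces $P(\hat f_n)\to R(m_0)$. The last assertion follows from the subsequence criterion for convergence in probability. ∎

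## Discussion

The rank constraint of Xu and Yu (2025) cannot in general be replaced by weight decay. For unknown $d$, they suggest an unconstrained $p\times p$ linear input layer. Theorems 1(i) and 2 also hold for that architecture when the extra layer is penalized and $G$ is computed from it. The network in (8) reads $x$ through at most three linear forms, so inserting the layer multiplies $P$ by at most $\sqrt3$, and the other steps are unchanged.

The neural feature ansatz of Radhakrishnan et al. (2024) asserts that $W_1W_1^\top$ is approximately proportional to a power of the average gradient outer product. Tansley, Massart, and Cartis (2025) gave counterexamples for nonlinear networks. Theorems 2 and 4 show that its population form can fail almost completely at global minimizers of the penalized risk, with a consistent fit and a uniform design. When the two matrices disagree here, the gradient matrix has the correct column space.

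Our results have several limits. They concern approximate global minimizers with unpenalized biases, and say nothing about a particular training algorithm. Finite cost is a stronger requirement than Hölder continuity. The counterexamples use regions of small probability under the uniform design, so the sample sizes needed to see them may be very large. Finally, we do not know whether the characterization in Theorem 1 extends to one or two hidden layers. Theorems 2 and 3 show that SDR can fail on the cube at both depths.

## References

Ardeshir, N.; Hsu, D.; and Sanford, C. 2023. Intrinsic dimensionality and generalization properties of the R-norm inductive bias. *COLT*.

Bartlett, P. L.; and Mendelson, S. 2002. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3.

Chen, Y.; Li, Y.; Liu, K.; and Ruan, F. 2023. A theory of feature learning in kernel models. arXiv:2310.11736.

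Cook, R. D.; and Li, B. 2002. Dimension reduction for conditional mean in regression. *Annals of Statistics*, 30.

Klusowski, J. M.; and Barron, A. R. 2018. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Transactions on Information Theory*, 64.

Li, K.-C. 1991. Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86.

Mousavi-Hosseini, A.; Park, S.; Girotti, M.; Mitliagkas, I.; and Erdogdu, M. A. 2023. Neural networks efficiently learn low-dimensional representations with SGD. *ICLR*.

Neyshabur, B.; Tomioka, R.; and Srebro, N. 2015. Norm-based capacity control in neural networks. *COLT*.

Parkinson, S.; Ongie, G.; and Willett, R. 2023. ReLU neural networks with linear layers are biased towards single- and multi-index models. arXiv:2305.15598.

Radhakrishnan, A.; Beaglehole, D.; Pandit, P.; and Belkin, M. 2024. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. *Science*, 383.

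Savaré, G. 1996. On the regularity of the positive part of functions. *Nonlinear Analysis*, 27.

Savarese, P.; Evron, I.; Soudry, D.; and Srebro, N. 2019. How do infinite width bounded norm networks look in function space? *COLT*.

Tansley, E.; Massart, E.; and Cartis, C. 2025. On the neural feature ansatz for deep neural networks. arXiv:2510.15563.

Xu, S.; and Yu, Z. 2025. Neural networks perform sufficient dimension reduction. *AAAI*. arXiv:2412.19033.
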